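# ON THE CRITICAL SLOPE OF THE BANDWIDTH FOR POINTWISE STABILITY OF CUBIC SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *How fast may the local bandwidth of a cubic smoothing spline change before pointwise stability is lost? We show that the maximum norm of the smoother is bounded if the slope of the bandwidth stays below $10^{-1/4}$ and the ratio of adjacent gaps stays below $(3+\sqrt5)/2$, each by a fixed margin. The bound depends only on the two margins, and neither margin can be dropped. For designs that closely follow a density, span at least one bandwidth and have slope at most $10^{-1/4}$, we find the exact worst-case order of the norm. At the critical slope it is logarithmic in the ratio of the largest to the smallest bandwidth.*

## 1. INTRODUCTION

Let $0=x_0<x_1<\dots<x_{n-1}=1$, $n\ge3$, be design points carrying data $d_i$, and let $\lambda>0$. The cubic smoothing spline $s$ minimizes

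$$\frac1n\sum_{i=0}^{n-1}(v(x_i)-d_i)^2+\lambda\int_0^1(v'')^2\,dx \tag{1.1}$$

over $v\in W^{2,2}(0,1)$. We write $\Lambda$ for the least constant such that $\|s\|_\infty\le\Lambda\max|d_i|$ for all data. A family of designs and smoothing parameters is *pointwise stable* if $\Lambda$ is bounded on it.

Silverman [11] showed that, for design points with a smooth density $w$, the spline acts like a kernel smoother of bandwidth $b=(\lambda/w)^{1/4}$. Anderssen, de Hoog and Wahlbin [1] cut $[0,1]$ into intervals of about this length and proved that the energy of the Green's function decays geometrically from one interval to the next. They deduced stability for three families of meshes. In each family the lengths of the intervals vary at most algebraically with their index, so any geometric decay suffices.

The intervals in [1, (4.6)] are placed by solving $y'=b(y)$, which gives $(\log y')'=b'(y)$. A bandwidth of constant slope therefore makes the lengths vary geometrically, and the decay may no longer suffice. This leads to our question: *how steep may the bandwidth be?*

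No limiting density is needed to pose it. With $h_i=x_{i+1}-x_i$, the bandwidth on the $i$-th gap is $b_i=(n\lambda h_i)^{1/4}$. Define the slope and the local mesh ratio by

$$\sigma=\max_i\frac{|b_{i+1}-b_i|}{(h_i+h_{i+1})/2},\qquad q=\max_{|i-j|=1}\frac{h_i}{h_j}, \tag{1.2}$$

and put

$$\sigma_*=10^{-1/4}=0.562\ldots,\qquad q_*=\frac{3+\sqrt5}{2}=2.618\ldots$$

Our main result, Theorem 4.2, is that for every $n$ and every $\lambda$,

$$\sigma\le\sigma_0<\sigma_*\quad\text{and}\quad q\le q_0<q_*\qquad\text{imply}\qquad\Lambda\le C(\sigma_0,q_0). \tag{1.3}$$

This fails for $\sigma_0=\sigma_*$ with any $q_0>1$, and for $q_0=q_*$ with any $\sigma_0>0$ (Theorem 5.2).

More can be said for designs that closely follow a density and span at least one bandwidth. If $b$ has Lipschitz constant at most $\sigma\le\sigma_*$ and $\max b/\min b\le R$, the worst value of $\Lambda$ lies within absolute constant factors of

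$$\Gamma=\min\{(1-\sigma/\sigma_*)^{-1},\ 1+\log R\}. \tag{1.4}$$

For every $\sigma>\sigma_*$, $\Lambda$ can grow at least like a power of $R$. These are Theorems 4.1 and 5.1.

The constant $q_*$ is known from cubic spline interpolation, the limit $\lambda\to0$; see Marsden [9], de Boor [4] and Zmatrakov [12]. We know of no earlier threshold for $\sigma$. The kernel estimates of Nychka [10] and of Eggermont and LaRiccia [5] concern densities bounded above and below, and their constants depend on those bounds. Hangelbroek [8] treats interpolation with a local spacing of sublinear growth. Lipschitz conditions on $V^{-1/2}$ occur in the $L^2$ theory of $-v''+Vv$; see Everitt and Giertz [6] and Atkinson [2].

An exactly linear bandwidth leads to the Euler operator $d^4/dx^4+\kappa x^{-4}$, whose exponents were used by Gesztesy, Hunziker and Teschl [7] to decide essential self-adjointness. Two exponents cross the imaginary axis at $\kappa=10$, and this gives our unstable examples. The main work is to show that no other profile, however its slope oscillates, becomes unstable sooner.

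The conditions in (1.3) are sharp as conditions on $\sigma$ and $q$. A particular family may violate them and still be stable, as the locally irregular meshes of [1] show. We treat only the cubic case.

It is convenient to work with a finite measure $\nu$ on an interval $[0,X]$, not concentrated at one point. For a bounded Borel function $d$, let $s$ minimize

$$\Phi(v)=\int(v-d)^2\,d\nu+\int_0^X(v'')^2\,dx,$$

and let $\Lambda(\nu)$ be the norm of $d\mapsto s$ in the supremum norm. In (1.1), $\nu$ has mass $1/(n\lambda)$ at each $x_i$. The *energy* of $v$ on an interval $I$ is

$$E_I(v)=\int_Iv^2\,d\nu+\int_I(v'')^2\,dx.$$

The letters $c,C$ denote positive constants, absolute unless a dependence is indicated, and $A\simeq B$ means $cB\le A\le CB$.

Section 2 reduces stability to a decay estimate. Section 3 proves that estimate for measures close to a density. Stability follows in Section 4, and Section 5 gives the unstable designs.

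## 2. FROM DECAY OF AMPLITUDE TO STABILITY

In this section we adapt the energy method of [1] so as to isolate the quantity that must decay. The outcome is Theorem 2.1.

The Euler–Lagrange equation for $\Phi$ says that $s\in C^2$, that $s''(0)=s''(X)=0$, and that the right-continuous third derivative is

$$s'''(x)=\int_{[0,x]}(d-s)\,d\nu, \tag{2.1}$$

the integral being zero for $x=X$. Call $s$ *free on* $[0,z]$ if $d=0$ there, and write $E(x)=E_{[0,x]}(s)$. For $x\le z$, integration by parts gives

$$\int_{[0,x]}sv\,d\nu+\int_0^xs''v''=s''(x)v'(x)-s'''(x)v(x).$$

Using $s$ and then $v-s$ as test functions, we obtain

$$E(x)=s'(x)s''(x)-s(x)s'''(x), \tag{2.2}$$

$$E(x)\le E_{[0,x]}(v)\quad\text{if } v(x)=s(x),\ v'(x)=s'(x). \tag{2.3}$$

We need a variant of [1, Lemma 2.1].

**LEMMA 2.1:** *If $I$ has length $L$ and each of its two closed outer thirds has $\nu$-measure at least $\mu>0$, then*

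$$\max_Iv^2\le C\Big[\mu^{-1}\int_Iv^2\,d\nu+L^3\int_I(v'')^2\Big].$$

*Proof:* Each outer third contains a point where $v^2\le\mu^{-1}\int_Iv^2\,d\nu$. Compare $v$ with its linear interpolant at these two points. □

Divide $[0,X]$ into cells $I_j=[y_j,y_{j+1}]$ of lengths $L_j$. We call the partition *regular* if, for some constant $C_0$:

- **(P.1)** $C_0^{-1}\le L_{j+1}/L_j\le C_0$.
- **(P.2)** $\max_{I_j}v^2\le C_0L_j^3E_{I_j}(v)$ for all $v$.
- **(P.3)** If $|d|\le1$ and $d=0$ off $I_j$, then some $v$ with $|v|\le1$ has $\Phi(v)\le C_0L_j^{-3}$.

In the rest of this section constants may depend on $C_0$. Let $\ell(x)=L_j$ on $[y_j,y_{j+1})$, the last cell being closed, and put $\tau(x,x')=\int_x^{x'}dy/\ell$.

Suppose $s$ is free on $[0,y_{j+1}]$, $j\ge1$. Apply (2.3) to $v=\chi s$, where the cutoff $\chi$ vanishes on $[0,y_j]$, equals one near $y_{j+1}$, and satisfies $|\chi^{(m)}|\le CL_j^{-m}$ for $m\le2$. On $I_j$ we have $|s'|\le C(L_j^{-1}\max_{I_j}|s|+L_j^{1/2}\|s''\|_{L^2(I_j)})$, so (P.2) gives

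$$E(y_{j+1})\le CE_{I_j}(s)\le C\,[E(y_{j+1})-E(y_{j-1})].$$

Iteration yields the analogue of [1, Theorem 2.1]:

$$E(x)\le Ce^{-c\tau(x,x')}E(x')\quad\text{if } x\le x' \text{ and } s \text{ is free on }[0,x']. \tag{2.4}$$

By (P.2), however, the size of $s^2$ is governed by $\ell^3E$. We therefore call $[x,x']$ *$(K,\gamma)$-damping* if

$$\ell(x)^3E(x)\le Ke^{-\gamma\tau(x,x')}\,\ell(x')^3E(x') \tag{2.5}$$

for every $s$ that is free on $[0,x']$.

*Remark 2.1:* By (2.4), an interval is damping, with controlled constants, whenever $\ell(x)/\ell(x')$ is bounded. By (P.1) this includes the case of bounded $\tau(x,x')$. Adjacent intervals with constants $(K,\gamma)$ and $(K',\gamma')$ join to form one with constants $(KK',\min(\gamma,\gamma'))$. □

**THEOREM 2.1:** *Let the partition be regular, $K\ge1$ and $0<\gamma\le1$. Suppose that every subinterval is $(K,\gamma)$-damping, and that the same holds after the reflection $x\mapsto X-x$. Then $\Lambda(\nu)\le CK^{1/2}/\gamma$.*

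*Proof:* Let $|d|\le1$. Split $d$ into its restrictions to the half-open cells, and let $s=\sum s_k$ be the corresponding splitting of $s$. For the $k$-th piece take $v$ from (P.3). Then

$$\Phi(s_k)\le\Phi(v)\le C_0L_k^{-3},\qquad E_{[0,X]}(s_k-v)\le4C_0L_k^{-3}.$$

By (P.1) and (P.2), $|s_k|\le C$ on $I_j$ for $|j-k|\le1$.

Now let $j\le k-2$. The function $s_k$ is free on $[0,y_{k-1}]$, and its energy there is at most $\Phi(s_k)$. By (P.2) and (2.5),

$$\max_{I_j}s_k^2\le CL_j^3E_{[0,y_{j+1}]}(s_k)\le CKe^{-\gamma(k-j-2)}.$$

Reflection gives the corresponding bound for $j\ge k+2$. Summing over $k$ completes the proof. □

## 3. DECAY OF AMPLITUDE UP TO THE CRITICAL SLOPE

We now estimate $\ell^3E$ on an interval $[\alpha,\beta]\subset[0,X]$ where $\nu$ is close to $b^{-4}dx$. We use the scale $H=10^{1/4}b$, for which the critical slope is one.

Assume that $H$ is positive and Lipschitz on $[\alpha,\beta]$, and that

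$$|H'|\le1,\qquad\nu=\rho\,dx+dQ\ \text{ on }(\alpha,\beta],\qquad|H^4\rho-10|\le\varepsilon,\qquad|H^3Q|\le\varepsilon. \tag{3.1}$$

Here $Q$ is right-continuous and of bounded variation on $[\alpha,\beta]$, and $\varepsilon\le1$ will be small. Nothing is assumed about $\nu$ on $[0,\alpha]$.

Let $s$ be free on $[0,\beta]$, and put

$$u=(u_0,u_1,u_2,u_3)=\big(s,\ Hs',\ H^2s'',\ H^3(s'''+Qs)\big).$$

The term $Qs$ is the usual quasi-derivative correction. By (2.1), $s'''+Qs$ is absolutely continuous with derivative $Qs'-\rho s$.

Regard all functions as functions of $t=\int_\alpha^xdy/H\in[0,T]$. Denote $d/dt$ by a dot, and set $a=H'(x)\in[-1,1]$. Then $\dot H=aH$ and

$$\begin{aligned}\dot u_0&=u_1,&\dot u_2&=2au_2+u_3-H^3Qu_0,\\ \dot u_1&=au_1+u_2,\qquad&\dot u_3&=3au_3-H^4\rho\,u_0+H^3Qu_1.\end{aligned} \tag{3.2}$$

In particular, $H$ and $|u|$ change by bounded factors in unit time.

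When $a=-1$ and $\varepsilon=0$, there are undamped solutions $s=\cos\log H$ and $s=\sin\log H$. We introduce a quadratic form $V$ which is conserved in that case, and a form $G$ which vanishes on those solutions. Put

$$\begin{gathered}Y_1=5u_1+3u_2+u_3,\qquad Y_2=10u_0+5u_1+u_2,\qquad V=Y_1^2+Y_2^2,\\ B=u_1u_2-u_0u_3,\qquad G=B-3u_0^2+2u_0u_1-u_1^2,\\ F=Y_1(5u_1+6u_2+3u_3)+Y_2(5u_1+2u_2).\end{gathered}$$

**LEMMA 3.1:** *Along solutions of* (3.2), *up to errors $O(\varepsilon|u|^2)$,*

$$\dot B=3aB+u_2^2+10u_0^2, \tag{3.3}$$

$$\dot G=3aG+(u_0-u_1+u_2)^2+(1+a)(9u_0^2-4u_0u_1+u_1^2), \tag{3.4}$$

$$\dot V=2(1+a)F. \tag{3.5}$$

*Moreover, $F-10G\ge c|u|^2$ on $\mathbb R^4$.*

*Proof:* It suffices to take $\varepsilon=0$. Formula (3.3) follows by differentiation. The form $B-G$ has derivative $6u_0u_1-2u_1^2+2(u_1-u_0)(au_1+u_2)$, and subtracting this from (3.3) gives (3.4). Next,

$$\dot Y_1=-Y_2+(1+a)(5u_1+6u_2+3u_3),\qquad\dot Y_2=Y_1+(1+a)(5u_1+2u_2),$$

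which gives (3.5). Finally,

$$\begin{aligned}F-10G={}&30u_0^2+30u_0u_1+20u_0u_2+10u_0u_3+60u_1^2\\&+50u_1u_2+20u_1u_3+20u_2^2+15u_2u_3+3u_3^2\\={}&\tfrac1{12}(10u_0+20u_1+15u_2+6u_3)^2+\tfrac54(u_2-2u_0)^2+\tfrac{10}3(5u_0^2-u_0u_1+8u_1^2),\end{aligned}$$

and this is positive definite. □

Thus, for $\varepsilon=0$, the cone $G\ge0$ is invariant and $V$ cannot decrease inside it, whatever the slope does. Subtracting a multiple of the constraint $G$ is the S-procedure of control theory. It remains to show that a free solution comes close to this cone within bounded time.

We first compare $|u|^2$ with the energy. For $t\ge1$,

$$\int_{t-1}^t(u_0^2+u_2^2)\ge c|u(t)|^2. \tag{3.6}$$

If not, there would be a sequence of solutions of systems (3.2) on a unit interval, of norm one at the right endpoint, for which the integral tends to zero. They are uniformly Lipschitz, so a subsequence converges uniformly, and the limit has $u_0=u_2=0$. Passing to the limit in the integrated equations for $\dot u_0$ and $\dot u_2$ gives $u_1=u_3=0$, a contradiction.

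By (2.2), $H^3E=B+O(\varepsilon|u|^2)$. Integrate $(H^{-3}B)^{\displaystyle\cdot}$ over $[t-1,t]$, using (3.3) and (3.6). For small $\varepsilon$ we get

$$c|u(t)|^2\le H(t)^3[E(t)-E(t-1)]\le H(t)^3E(t)\le C|u(t)|^2,\qquad t\ge1. \tag{3.7}$$

Hence $E(t-1)\le(1-c)E(t)$, and

$$E(t')\le Ce^{-c(t-t')}E(t),\qquad0\le t'\le t. \tag{3.8}$$

The last two terms of (3.4) are nonnegative, so (3.7) gives $(H^{-3}G)^{\displaystyle\cdot}\ge-C\varepsilon E$ for $t\ge1$. Also $H^{-3}G\ge-CE$ at $t=1$. By (3.8),

$$H(t)^{-3}G(t)\ge-CE(1)-C\varepsilon\int_1^tE\ge-C(e^{-ct}+\varepsilon)E(t).$$

That is, $G\ge-C(e^{-ct}+\varepsilon)|u|^2$. By Lemma 3.1 there are absolute constants $T_0\ge1$ and $\varepsilon_0>0$ such that

$$F\ge c|u|^2\qquad\text{for }t\ge T_0,\ \varepsilon\le\varepsilon_0.$$

Since $F\le CV^{1/2}|u|$, it follows that $V\simeq|u|^2\simeq H^3E$ for $t\ge T_0$. Now (3.5) gives

$$\dot V\ge[c(1+a)-C\varepsilon]\,V,\qquad t\ge T_0.$$

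We integrate this from $T_0$ to $T$. The initial interval $[0,\min(T,T_0)]$ costs only a constant factor, because $E$ is nondecreasing and $H$ changes by a bounded factor there. Since $\int_0^Ta\,dt=\log(H(\beta)/H(\alpha))$, we have proved the following, written again in the variable $x$.

**THEOREM 3.1:** *There are absolute constants $\varepsilon_0,c,C>0$ with the following property. If* (3.1) *holds with $\varepsilon\le\varepsilon_0$, if $s$ is free on $[0,\beta]$, and if $T=\int_\alpha^\beta dx/H$, then*

$$H(\alpha)^3E(\alpha)\le C\exp\Big\{C\varepsilon T-c\Big(T+\log\frac{H(\beta)}{H(\alpha)}\Big)\Big\}H(\beta)^3E(\beta). \tag{3.9}$$

□

## 4. STABLE DESIGNS

### 4.1. Designs that follow a density

Let $w$ be a positive probability density on $[0,1]$ and let $b=(\lambda/w)^{1/4}$. If $\int_0^1dx/b\ge1$, we can choose cells with $1\le\int_{I_j}dx/b\le2$. Let $f$ be a probability measure on $[0,1]$. The case of (1.1) is that in which $f(I)$ is the fraction of the design points lying in $I$. We allow irregular spacing, and $0$ and $1$ need not be design points.

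**THEOREM 4.1:** *Suppose that $b$ has Lipschitz constant at most $\sigma\le\sigma_*$, that $\max b/\min b\le R$, and that $\int_0^1dx/b\ge1$. Let $\Gamma$ be given by* (1.4). *There are absolute constants $c_0,C>0$ such that, if*

$$\Big|f(I)-\int_Iw\Big|\le\frac{c_0}{\Gamma}\int_{I_j}w\qquad\text{for all } j \text{ and all intervals } I\subset I_j, \tag{4.1}$$

*then $\Lambda(f/\lambda)\le C\Gamma$. In particular this holds for $f=w\,dx$.*

*Proof:* Let $\nu=f/\lambda$. On $I_j$ we have $b\simeq L_j$, so (P.1) holds and $\lambda^{-1}\int_{I_j}w\simeq L_j^{-3}$. For small $c_0$, the cell and each of its outer thirds have $\nu$-measure $\simeq L_j^{-3}$. Lemma 2.1 gives (P.2), and $v=0$ gives (P.3).

On $(y_j,y_{j+1}]$ let $\rho$ be the constant multiple of $b^{-4}$ having the same mass as $\nu$. Put $Q(x)=\nu((0,x])-\int_0^x\rho$, which vanishes at each $y_j$. By (4.1), (3.1) holds with $H=10^{1/4}b$ and $\varepsilon=Cc_0/\Gamma$. On any subinterval $[\alpha,\beta]$,

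$$T+\log\frac{H(\beta)}{H(\alpha)}\ge\max\{(1-\sigma/\sigma_*)T,\ T-\log R\}\ge\frac T\Gamma-1.$$

Since $H\simeq\ell$, Theorem 3.1 shows, for small $c_0$, that every subinterval is $(C,c/\Gamma)$-damping. The hypotheses are invariant under reflection, so Theorem 2.1 applies. □

*Remark 4.1:* If $n\ge2$ design points are drawn independently from $w$ and $n\min(wb)\ge C\Gamma^2\log n$, then (4.1) holds with probability at least $1-1/n$. To see this, put $p_j=\int_{I_j}w\ge\min(wb)$, and cut $I_j$ into $\lceil8\Gamma/c_0\rceil$ pieces of equal mass. It suffices that each initial union of pieces have discrepancy at most $c_0p_j/(8\Gamma)$. By Bernstein's inequality, each of these events fails with probability at most $2\exp(-cnp_j/\Gamma^2)$, and there are at most $Cn^2$ of them. □

### 4.2. Meshes with an arbitrary smoothing parameter

We return to (1.1) and (1.2). The spline may now average over many points in one region and nearly interpolate in another.

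**THEOREM 4.2:** *Let $0\le\sigma_0<\sigma_*$ and $1\le q_0<q_*$. For every design and every $\lambda>0$ with $\sigma\le\sigma_0$ and $q\le q_0$, we have $\Lambda\le C(\sigma_0,q_0)$.*

*Proof:* Dividing all lengths by $(n\lambda)^{1/3}$ preserves $\sigma$, $q$ and $\Lambda$. We may thus assume that $\nu$ is counting measure on $0=x_0<\dots<x_{n-1}=X$ and that $b_i=h_i^{1/4}$. Let $b(x)$ interpolate the values $b_i$ linearly between the midpoints of the gaps, and be constant on the two outer half gaps. Then $|b'|\le\sigma_0<0.6$. Consequently all gaps contained in $[x_i,x_i+b_i]$ have lengths $\simeq h_i$.

If $X<b_0$, all gaps are comparable and $nX^3\le CX^4/h_0\le C$. For $|d|\le1$ we have $\Phi(s)\le\Phi(0)\le n$, so Lemma 2.1 with $\mu=cn$ gives $\|s\|_\infty\le C$. Assume from now on that $X\ge b_0$.

*The partition.* Starting from $x_0$, let a cell that begins at $x_i$ end at the first design point at distance at least $b_i$. Attach any final remainder to the last cell. By the observation above and $q<3$, all gaps in a cell are comparable to its first gap $h$, and

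$$L_j\simeq\max(h,h^{1/4}). \tag{4.2}$$

This gives (P.1). The cell and each of its closed outer thirds contain $\simeq L_j/h\ge cL_j^{-3}$ design points, so Lemma 2.1 gives (P.2).

If $h\le1$, then $\nu(I_j)\le CL_j^{-3}$ and $v=0$ gives (P.3). If $h>1$, the cell contains a bounded number of design points. We then interpolate $d$ by disjoint bumps of width $\simeq h$, which gives $\Phi(v)\le Ch^{-3}$. Hence the partition is regular, with an absolute $C_0$.

Let $M>3$ be a large number, depending on $\sigma_0$ and $q_0$. Call a gap *fine* if $h_i\le1/M$, *coarse* if $h_i\ge M$, and *moderate* otherwise. Below, "damping" means damping with constants depending only on $\sigma_0$ and $q_0$.

*Runs of fine gaps.* Put $\rho=1/h_i$ on the $i$-th gap, and $Q(x)=\nu([0,x])-\int_0^x\rho$, so that $0<Q\le1$. On a fine gap,

$$|b-b_i|\le h_i\le M^{-3/4}b_i,\qquad b_i^3\le M^{-3/4}.$$

Thus (3.1) holds with $H=10^{1/4}b\simeq\ell$ and $\varepsilon=CM^{-3/4}$. The exponent in (3.9) is at most $[C\varepsilon-c(1-\sigma_0/\sigma_*)]T$. For large $M$, every subinterval of a run of fine gaps is therefore damping.

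*Runs of coarse gaps.* Here we perturb the argument of Birkhoff and de Boor [3], [4] for splines that vanish at the knots. Suppose $h_{j-1},\dots,h_k\ge M$, $j<k$, and let $s$ be free on $[0,x_k]$. Write

$$s_i=s(x_i),\qquad m_i=s'(x_i),\qquad\Delta_i=\frac{s_{i+1}-s_i}{h_i},\qquad z_i=\max\Big(|m_i|,\frac{|s_i|}{\delta h_i}\Big).$$

Here $\delta=\delta(q_0)\le1$ is small, and we require $M^3\ge4\delta^{-2}$. Note that $|\Delta_i|\le3\delta(z_i+z_{i+1})$. On the $i$-th gap $s$ is a cubic, with

$$\begin{gathered}h_is''(x_i)=6\Delta_i-4m_i-2m_{i+1},\qquad h_is''(x_{i+1})=2m_i+4m_{i+1}-6\Delta_i,\\ h_i^2s'''=6m_i+6m_{i+1}-12\Delta_i.\end{gathered} \tag{4.3}$$

Insert (2.2) and (4.3) into the inequality $s_i^2\le E(x_i)$ and multiply by $h_i$. This gives

$$4z_i^2\le h_is_i^2+4m_i^2\le2z_iz_{i+1}+C\delta(z_i+z_{i+1})^2.$$

For small $\delta$ it follows that $z_i\le z_{i+1}$ for $j\le i<k$.

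For $j<i<k$ put $r_i=h_i/h_{i-1}$. Continuity of $s''$ at $x_i$ reads

$$r_im_{i-1}+2(1+r_i)m_i+m_{i+1}=3(r_i\Delta_{i-1}+\Delta_i). \tag{4.4}$$

By (2.1), the jump of $s'''$ at $x_i$ is $-s_i$. So (4.3) gives $|s_i|\le Ch_i^{-2}z_{i+1}$, whence $|s_i|/(\delta h_i)\le C\delta z_{i+1}$. Whichever term attains the maximum in $z_i$, we conclude that

$$2(1+r_i)z_i\le r_iz_{i-1}+(1+C\delta)z_{i+1}.$$

Suppose $z_j>0$. Since $r_i\ge1/q_0$, the ratios $g_i=z_{i-1}/z_i\le1$ satisfy

$$g_{i+1}\le\psi(g_i),\qquad\psi(g)=\frac{1+C\delta}{2+(2-g)/q_0}.$$

For small $\delta$, $\psi$ is an increasing map of $[0,1]$ into $[1/4,1]$ with $\psi'\le1/2$. At $\delta=0$, the inequality $\psi(1/q_0)<1/q_0$ is equivalent to $(q_0+1)(q_0^2-3q_0+1)<0$, which holds. Fix $\delta$ so small that it persists. The fixed point $g_*$ of $\psi$ then satisfies $p=q_0g_*<1$, and $g_i\le g_*+2^{-(i-j-1)}$. Multiplying these bounds and using $h_j\le q_0^{k-j}h_k$, we get

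$$h_jz_j\le Cp^{k-j}h_kz_k. \tag{4.5}$$

This is trivially true also when $z_j=0$.

To return to energies, apply (2.3) at $x_j$, with $v=0$ on $[0,x_{j-1}]$ and $v$ a Hermite cubic on the next gap. Then

$$E(x_{j-1})\le E(x_j)-s_j^2\le Cz_j^2/h_j.$$

At the other end, $|m_k|\le|\Delta_{k-1}|+h_{k-1}^{1/2}\|s''\|_{L^2(x_{k-1},x_k)}$ and $\delta^{-2}\le h_k^3$, so $(h_kz_k)^2\le Ch_k^3E(x_k)$. Hence (4.5) gives

$$h_j^3E(x_{j-1})\le Cp^{2(k-j)}h_k^3E(x_k).$$

By (4.2), $[x_{j-1},x_k]$ is damping. Any subinterval of a coarse run either has bounded $\tau$, or consists of such an interval and two end pieces with bounded $\tau$. It is damping by Remark 2.1.

*Arbitrary intervals.* A fine gap is never adjacent to a coarse one. So an interval $[x,x']$ that meets no closed moderate gap lies in a single run. Otherwise, let $\xi$ and $\xi'$ be its first and last points that belong to closed moderate gaps. Each of $[x,\xi]$ and $[\xi',x']$ is a point or lies in a single run. By (4.2), $\ell(\xi)/\ell(\xi')\le C(M)$, so $[\xi,\xi']$ is damping by Remark 2.1, however many runs it contains. Joining the three pieces shows that $[x,x']$ is damping.

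The same argument applies to the reflected mesh and partition. Theorem 2.1 completes the proof. □

*Remark 4.2:* The number of design points per bandwidth is $N_i=b_i/h_i$. In the normalization above, $b_i=N_i^{-1/3}$ and $h_i=N_i^{-4/3}$. The trapezoidal rule for the convex function $N^{-4/3}$ gives $\sigma\le\frac13\max|N_{i+1}-N_i|$. For example, $\Lambda$ is bounded by an absolute constant whenever $q\le2.6$ and $N_i$ changes by at most $1.68$ from one gap to the next. □

## 5. UNSTABLE DESIGNS

We construct examples by choosing $s$ first and reading off the data from (2.1). Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi(1/2)=1$.

### 5.1. A linear bandwidth

On $[1,R]$ take $b(x)=\sigma x$ and $\nu=b^{-4}dx$. An affine change of variable turns this into a measure $w\,dx/\lambda$ on $[0,1]$, with $w$ a smooth probability density. The change preserves $\Lambda$, the slope $\sigma$, the ratio $R$ and $\int dx/b=\sigma^{-1}\log R$.

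**THEOREM 5.1:** *Let $R\ge e$. If $0<\sigma\le\sigma_*$, this measure has $\Lambda(\nu)\ge c\Gamma$, so the bound in Theorem 4.1 has the exact order. If $\sigma>\sigma_*$, then $\Lambda(\nu)\ge c(\sigma)R^\eta$ for some $\eta=\eta(\sigma)>0$.*

*Proof:* A smooth $s$ with $s''=s'''=0$ at both ends is the minimizer for the data

$$d=s+\sigma^4x^4s''''=s+\sigma^4P(d/dt)s,$$

where $t=\log x$ and $P(\zeta)=\zeta(\zeta-1)(\zeta-2)(\zeta-3)$. Observe that $P(\pm i)=-10$.

For $\sigma\le\sigma_*$, put $T=\log R$ and $s=\chi(t/T)\cos(t-T/2)$. Then $\|s\|_\infty=1$ and $d=(1-10\sigma^4)s+O(1/T)$. Hence

$$\|d\|_\infty\le C\,(1-\sigma/\sigma_*+1/T)\le C/\Gamma.$$

For $\sigma>\sigma_*$, put $\kappa=\sigma^{-4}<10$. The roots of $P+\kappa$ are $\frac32\pm z$, where $z^2=\frac54\pm\sqrt{1-\kappa}$. If $\kappa\le1$, then $0<z^2<\frac94$. If $1<\kappa<10$, then

$$2(\operatorname{Re}z)^2=\tfrac54+\sqrt{\kappa+\tfrac9{16}}<\tfrac92.$$

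In either case all four roots have real parts greater than some $\eta>0$.

Let $\varphi$ solve $x^4\varphi''''+\kappa\varphi=0$ with $\varphi(1)=1$ and $\varphi'(1)=\varphi''(1)=\varphi'''(1)=0$. Then $|x^m\varphi^{(m)}(x)|\le C(\sigma)x^\eta$ on $(0,1]$ for $m\le4$. Let $s$ be $\varphi(x/R)$ times a fixed smooth cutoff that vanishes near $1$ and equals one on $[2,\infty)$. Then $s(R)=1$, while $d$ is supported in $[1,2]$ and $|d|\le C(\sigma)R^{-\eta}$. □

### 5.2. Finite meshes

**THEOREM 5.2:** *For every $\theta>0$, the constant $\Lambda$ of problem* (1.1) *is unbounded on each of the classes*

$$\{\sigma<\sigma_*,\ q\le1+\theta\}\qquad\text{and}\qquad\{\sigma\le\theta,\ q=q_*\}.$$

*Proof:* For the first class, take $w,\lambda,s,d$ from Section 5.1, with slope $\sigma_1<\sigma_*$. Choosing $\sigma_1$ close to $\sigma_*$ and $R$ large makes $\|s\|_\infty/\|d\|_\infty$ as large as we please. Keep these objects fixed, and let $x_i$ be the $i/(n-1)$ quantile of $w$. The quantile function is smooth with positive derivative, so Taylor expansion gives $q\to1$ and $\sigma\to\sigma_1$ as $n\to\infty$.

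The corresponding measures $\nu_n$ satisfy $|\int g\,d(\nu_n-\nu)|\le(n\lambda)^{-1}\int|g'|$. Hence the bilinear forms and the right-hand sides of the Euler–Lagrange equations converge in norm on $W^{2,2}$. The limiting form is coercive, so the smoothing splines of the data $d(x_i)$ converge uniformly to $s$. It follows that $\liminf\Lambda\ge\|s\|_\infty/\|d\|_\infty$.

For the second class we use a geometric mesh, as in [9]. Let $q=q_*$ and $\xi_i=q^i$, $i\in\mathbb Z$. Let $\varphi$ be the $C^1$ piecewise cubic with $\varphi(\xi_i)=0$ and $\varphi'(\xi_i)=(-q)^{-i}$. Since $q^3-2q^2-2q+1=0$, these values satisfy (4.4), so $\varphi\in C^2$. Also $\varphi(qx)=-\varphi(x)$. The expansion $\varphi=\sum c_iB_i$ in normalized cubic B-splines therefore has $c_{i+1}=-c_i$.

Put $s=\sum\chi(i/n)c_iB_i$. For large $n$ it vanishes near $\xi_0$ and $\xi_{n-1}$, and on $[\xi_j,\xi_{j+1}]$ it equals $\chi(j/n)\varphi+O(1/n)$. Thus $\|s\|_\infty\ge c$ and $s(\xi_j)=O(1/n)$. By (2.1), $s$ is the smoothing spline on $\xi_0,\dots,\xi_{n-1}$ of the data

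$$d_j=s(\xi_j)+n\lambda\,[s'''(\xi_j+)-s'''(\xi_j-)].$$

Choose $\lambda=\lambda_n$ so small that $\max|d_j|\le C/n$ and $\sigma\le\theta$. Then $\Lambda\ge cn$, and an affine change of variable moves the design to $[0,1]$. □
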